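# A Short Proof of the Generalization Bound for the Information Bottleneck

Claude

*Autonomous unpublished manuscript*

**Abstract**

The information bottleneck seeks a representation $T$ of an input $X$ that is concise and yet informative about a target $Y$. Shamir, Sabato and Tishby gave it a learning theoretic justification, by bounding the error of the plug-in estimate of $I(Y;T)$ in terms of $I(X;T)$, for all representations at once. We give a short, self-contained proof of this theorem. It uses one elementary integral, Hoeffding's inequality and Jensen's inequality, and it yields a stronger bound that is linear in $I(X;T)$ and does not involve the cardinality of $T$. The same integral proves the variance bound from which the theorem was first derived, with an additional factor that depends on the number of target values. We show by example that the variance bound is false without such a factor.

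## 1 Introduction

A representation learned from data is useful only if what it appears to capture on the sample is also present in the population. In the Information Bottleneck (IB) method (Tishby, Pereira and Bialek, 1999), a representation is a random mapping $T$ of an input $X$. Its cost is $I(X;T)$, and its value is the information $I(Y;T)$ it carries about a target $Y$. For instance, $X$ may be a word, $Y$ a topic, and $T$ a soft clustering of the vocabulary. Since $T$ is chosen using the sample, its estimated value can be trusted only if there is an error bound covering all choices of $T$ together.

Such bounds were given in (Shamir, Sabato and Tishby, 2008), which we call SST. Their analysis has two stages. The first is a *variance bound* (their Thm. 2), expressed through the variation of $p(t|x)$ with $x$. The second turns it into an *information bound* (their Thm. 4), expressed through $I(X;T)$. The information bound is the result that identifies compression as a regularizer, and it is our main subject. Later work bounded the cross-entropy loss in similar terms (Vera, Piantanida and Rey Vega, 2018; Vera, Rey Vega and Piantanida, 2020), and obtained mutual information regularizers for co-clustering by PAC-Bayesian methods (Seldin and Tishby, 2010). For the information bound itself, we know of no argument other than that of SST.

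That argument splits the error into entropy differences and controls $|\mathcal Y|+2$ empirical distributions. It then converts two kinds of variance into information, using Bayes' formula, several norm comparisons, Pinsker's inequality and data processing, and it treats small samples separately. Two of its steps also need repair: (i) The estimate $\hat p(x|y)$ is treated as if it were based on the whole sample, although only the instances labeled $y$ contribute to it. (ii) The inequality $\hat H(T|y)\le \hat H(T)$ is used for each $y$, although it holds only on average.

In this paper we prove the information bound directly. We write $I(Y;T)$ in terms of integrals of piecewise linear functions of the *joint* distribution, so that no conditional distribution has to be estimated. Each integrand vanishes outside the range of the values $p(t|x)$, and a small $I(X;T)$ forces these ranges to be short.

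The tools are known. Integral representations of divergences by piecewise linear functions are classical (Liese and Vajda, 2006; Sason and Verdú, 2016). Following (Frenkel, 2023), they were used to prove continuity bounds in (Hirche and Tomamichel, 2023) and (Berta, Lami and Tomamichel, 2024). The latter is the closest work in technique: like us, it plays a Lipschitz estimate of the integrand against a bound on its size. Our union bound over signs is the usual estimate for the cut norm of a random matrix (see (Frieze and Kannan, 1999) for this norm). Our contribution is to apply these tools to one value of $T$ at a time, where the length of the interval of integration measures compression.

Sec. 2 fixes the notation. Sec. 3 states the information bound and its strengthening, and Sec. 4 treats the variance bound. The proofs are collected in Sec. 5, and Sec. 6 concludes.

## 2 The Information Bottleneck Framework

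Let $X$ and $Y$ have joint distribution $p(x,y)$ on finite sets $\mathcal X$ and $\mathcal Y$. We discard values of $X$ that have probability zero, so that $p_{\min}=\min_x p(x)>0$. We assume $|\mathcal Y|\ge2$, since otherwise $I(Y;T)$ and its estimate are both zero. Logarithms are natural, and $0\log 0=0$.

A representation $T$, with values in a finite set $\mathcal T$, is specified by a mapping $p(t|x)$, and $p(x,y,t)=p(x,y)p(t|x)$. The IB method minimizes $I(X;T)-\beta I(Y;T)$ over these mappings, for a parameter $\beta>0$.

We observe $m\ge 1$ independent draws from $p(x,y)$, with empirical distribution $\hat p(x,y)$. A hat marks any quantity computed from $\hat p(x,y)p(t|x)$. The confidence parameter $\delta\in(0,1)$ is arbitrary throughout.

## 3 Finite Sample Analysis

Our main estimate uses the nondecreasing function

$$\psi(u)=\int_0^1\min\{s,u\}\,\frac{ds}{s}=\begin{cases}u+u\log(1/u)&0\le u\le 1\\ 1&u>1.\end{cases}$$

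**Theorem 1.** *Let $N=|\mathcal X|+|\mathcal Y|$ and $\varepsilon=\sqrt{2(N+\log(1/\delta))/m}$. With probability at least $1-\delta$, every $T$ satisfies*

$$|I(Y;T)-\hat I(Y;T)|\le\psi(\varepsilon)\,\min\Big\{|\mathcal T|,\ \frac{4I(X;T)}{p_{\min}}\Big\}. \tag{1}$$

*On the same event, if $\hat p_{\min}>0$, the bound also holds with $\hat I(X;T)/\hat p_{\min}$ in place of $I(X;T)/p_{\min}$.*

The first entry of the minimum shows that, for bounded $|\mathcal T|$, the error is small once $m\gg|\mathcal X|+|\mathcal Y|$. This can be far fewer instances than there are cells in the joint distribution. The second entry shows that compression controls the error however large $\mathcal T$ is. Its empirical form gives

$$I(Y;T)\ge \hat I(Y;T)-\frac1\beta\hat I(X;T),\qquad \beta=\frac{\hat p_{\min}}{4\psi(\varepsilon)}.$$

For this $\beta$, the empirical IB method therefore maximizes a lower confidence bound on $I(Y;T)$.

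Replacing the minimum by geometric means of its two entries gives the information bound.

**Theorem 2** (SST, Thm. 4)**.** *There are an absolute constant $C$, and constants $C_1,C_2,C_3$ determined by the marginals $p(x)$ and $p(y)$, such that with probability at least $1-\delta$, every $T$ satisfies*

$$\begin{aligned}|I(Y;T)-\hat I(Y;T)|\le\sqrt{\frac{C\log(|\mathcal Y|/\delta)}{m}}\Big(&C_1\log(m)\sqrt{|\mathcal T|I(X;T)}\\&+C_2|\mathcal T|^{3/4}I(X;T)^{1/4}+C_3\hat I(X;T)\Big).\end{aligned}$$

*One may take $C=6$, $C_1=C_2=\sqrt{N/p_{\min}}$ and $C_3=0$.*

The constants in the argument of SST are governed by $1/\min_xp(x)$ and $1/\min_yp(y)$. Our $C_1$ and $C_2$ are at most the sum of these two numbers.

## 4 Relationship with the Variance Bound

The results above do not rely on the variance bound. It is nevertheless of independent interest, since it involves neither $p_{\min}$ nor $|\mathcal X|$ explicitly.

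For a vector $\mathbf u$ whose entries have arithmetic mean $\bar u$, let $V(\mathbf u)=\sum_i(u_i-\bar u)^2$. Write $V_t$ for the value of $V$ on $(p(t|x))_{x\in\mathcal X}$. Let $\mathbf H(T|x)$ and $\hat{\mathbf H}(T|y)$ be the vectors of conditional entropies indexed by $x$ and by $y$. Finally, let $\phi(u)=u\log(1/u)$ for $0\le u\le1/e$, and $\phi(u)=1/e$ for larger $u$.

**Theorem 3.** *Let $\gamma=\sqrt{C\log(|\mathcal Y|/\delta)/m}$ with $C=30$. With probability at least $1-\delta$, every $T$ satisfies*

$$|I(X;T)-\hat I(X;T)|\le\gamma\sqrt{V(\mathbf H(T|x))}+\sum_t\phi\big(\gamma\sqrt{V_t}\big) \tag{2}$$

*and*

$$|I(Y;T)-\hat I(Y;T)|\le2\sum_t\phi\big(\gamma\sqrt{|\mathcal Y|V_t}\big). \tag{3}$$

Eq. (2) is the first inequality of Thm. 2 in SST. Their second inequality is the case $\alpha=0$ of

$$|I(Y;T)-\hat I(Y;T)|\le\gamma\sqrt{V(\hat{\mathbf H}(T|y))}+2\sum_t\phi\big(\gamma\sqrt{|\mathcal Y|^{\alpha}V_t}\big). \tag{4}$$

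Eq. (3) gives the case $\alpha=1$, without the first term. In particular, the variance bound holds as originally written if we take $C=30|\mathcal Y|$. With an absolute constant it is false, and the power of $|\mathcal Y|$ in Eq. (3) cannot be lowered.

**Theorem 4.** *Fix $\delta\in(0,1)$, $\alpha\in[0,1)$ and any constant $C>0$ in the definition of $\gamma$. There is a sequence of distributions, representations and sample sizes along which Eq. (4) fails with probability tending to one.*

## 5 Proofs

Write $f(u)=u\log u$ and $u_+=\max\{u,0\}$. Let $\Delta(x,y)=p(x,y)-\hat p(x,y)$, with marginals $\Delta(x)$ and $\Delta(y)$. By the definition of mutual information,

$$I(Y;T)=\sum_tJ_t,\qquad J_t=\sum_yp(y)f(p(t|y))-f(p(t)),$$

and likewise $\hat I(Y;T)=\sum_t\hat J_t$. Terms of weight zero are read as zero. Whenever $T$ and $t$ are fixed, we put $w_x=p(t|x)$, $a=\min_xw_x$ and $b=\max_xw_x$.

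### 5.1 Proof of Thm. 1

We begin with a deterministic lemma.

**Lemma 1.** *If $\sum_y\big|\sum_x\Delta(x,y)(s-w_x)\big|\le d$ for all $s\in[a,b]$, then*

$$|J_t-\hat J_t|\le\int_a^b\min\{s-a,\,d\}\,\frac{ds}{s}.$$

*Proof.* For $u\in[0,1]$, direct integration gives

$$f(u)=u-1+\int_0^1(s-u)_+\,\frac{ds}{s}. \tag{5}$$

Substitute this in the definition of $J_t$. The affine parts cancel. In terms of

$$z_y=p(y)\big(s-p(t|y)\big)=\sum_xp(x,y)(s-w_x),$$

whose sum over $y$ is $s-p(t)$, we get $J_t=\int_0^1G(s)\,ds/s$, where

$$G(s)=\sum_y(z_y)_+-\Big(\sum_yz_y\Big)_+=\frac12\Big(\sum_y|z_y|-\Big|\sum_yz_y\Big|\Big).$$

The same formulas hold with hats.

For $s\notin[a,b]$, no two $z_y$ have opposite signs, so $G(s)=0$, and likewise $\hat G(s)=0$. For $s\in[a,b]$, we have $z_y\le p(y)(s-a)$, so the first expression shows that $G(s)$, and likewise $\hat G(s)$, lies in $[0,s-a]$. The second expression and the triangle inequality give $|G(s)-\hat G(s)|\le\sum_y|z_y-\hat z_y|\le d$. Hence $|G(s)-\hat G(s)|\le\min\{s-a,d\}$ on $[a,b]$. □

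Next we choose the event. For fixed signs $\sigma_x,\tau_y\in\{\pm1\}$, the sum $\sum_{x,y}\Delta(x,y)\sigma_x\tau_y$ is the difference between the mean of a $\pm1$ variable and its average over $m$ independent draws. By Hoeffding's inequality (Hoeffding, 1963), it exceeds $\varepsilon$ with probability at most $e^{-m\varepsilon^2/2}=\delta e^{-N}$. So with probability at least $1-\delta$, it is at most $\varepsilon$ for all $2^N$ choices of signs. A linear function on a cube is maximized at a vertex, so on this event

$$\sum_y\Big|\sum_x\Delta(x,y)u_x\Big|\le\varepsilon\max_x|u_x|\qquad\text{for all }\mathbf u\in\mathbb R^{\mathcal X}. \tag{6}$$

The event does not refer to $T$.

Now fix any $T$ and $t$. Let $\rho_t=(b-a)^2/b$, read as zero if $a=b$. By Eq. (6), Lemma 1 applies with $d=\varepsilon(b-a)$. Substituting $s=a+\theta(b-a)$ and using $s\ge\theta b$, we obtain

$$|J_t-\hat J_t|\le\rho_t\int_0^1\min\{\theta,\varepsilon\}\,\frac{d\theta}{\theta}=\rho_t\,\psi(\varepsilon). \tag{7}$$

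It remains to bound $\sum_t\rho_t$. Since $\rho_t\le1$, the sum is at most $|\mathcal T|$. Also, for $b>0$,

$$\frac{p_{\min}}{4}\rho_t\le\frac1{2b}\sum_xp(x)\big(w_x-p(t)\big)^2\le\sum_xp(x)f(w_x)-f(p(t)). \tag{8}$$

For the first inequality, keep only one term with $w_x=a$ and one with $w_x=b$, and use $(a-q)^2+(b-q)^2\ge(b-a)^2/2$ with $q=p(t)$. The second is Jensen's inequality for $f(u)-u^2/(2b)$, which is convex on $[0,b]$ because $f''(u)=1/u$.

The right side of Eq. (8) sums over $t$ to $I(X;T)$. Thus $\sum_t\rho_t\le4I(X;T)/p_{\min}$, and summing Eq. (7) proves Eq. (1). Since $\rho_t$ depends only on the mapping $p(t|x)$, Eq. (8) applies equally with $\hat p(x)$ as the input distribution. This gives the empirical form. □

### 5.2 Proof of Thm. 2

Let $M$ be the minimum in Eq. (1), and write $I=I(X;T)$. A minimum is at most any weighted geometric mean of its entries, so

$$M\le2\sqrt{|\mathcal T|I/p_{\min}},\qquad M\le|\mathcal T|^{3/4}(4I/p_{\min})^{1/4}\le\sqrt{2/p_{\min}}\;|\mathcal T|^{3/4}I^{1/4}.$$

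Since $\varepsilon\ge1/\sqrt m$, we have $\psi(\varepsilon)\le\varepsilon(\frac12\log m+1)$. Therefore

$$\psi(\varepsilon)M\le\varepsilon\sqrt{2/p_{\min}}\,\Big(\log(m)\sqrt{|\mathcal T|I}+|\mathcal T|^{3/4}I^{1/4}\Big).$$

Finally, $\log(|\mathcal Y|/\delta)\ge\frac23(1+\log(1/\delta))$, so $\varepsilon^2\le3N\log(|\mathcal Y|/\delta)/m$. This gives the stated constants. □

### 5.3 Proof of Thm. 3

We apply Lemma 1 again, with a Euclidean estimate in place of Eq. (6). Let

$$D=\sum_y\big(|\Delta(y)|+\|\Delta(\cdot,y)\|_2\big).$$

By the formula for a binomial variance, each of the two terms indexed by $y$ has second moment at most $p(y)/m$. Hence $\mathbb ED\le2\sum_y\sqrt{p(y)/m}\le2\sqrt{|\mathcal Y|/m}$.

McDiarmid's inequality (McDiarmid, 1989) states that if a function of $m$ independent variables changes by at most $c$ when one of them is replaced, then it exceeds its mean by $r>0$ with probability at most $\exp(-2r^2/(mc^2))$. For $D$ we may take $c=4/m$. So with probability at least $1-\delta/2$,

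$$D\le\frac{2\sqrt{|\mathcal Y|}+\sqrt{8\log(2/\delta)}}{\sqrt m}\le\sqrt{\frac{30|\mathcal Y|\log(2/\delta)}{m}},$$

where we used $(2/\sqrt{\log2}+\sqrt8)^2<30$. If $Y$ is replaced by a constant, the same argument bounds the Euclidean norm of $(\Delta(x))_x$ by $\sqrt{30\log(2/\delta)/m}$. Thus, with probability at least $1-\delta$, this norm is at most $\gamma$ and $D\le\gamma\sqrt{|\mathcal Y|}$.

To prove Eq. (3), fix $T$, $t$ and $s\in[a,b]$, and write $s-w_x=(s-\bar w)+(\bar w-w_x)$. We have $|s-\bar w|\le\max_x|w_x-\bar w|\le\sqrt{V_t}$, so the Cauchy-Schwarz inequality gives

$$\sum_y\Big|\sum_x\Delta(x,y)(s-w_x)\Big|\le D\sqrt{V_t}\le d,\qquad\text{where } d=\gamma\sqrt{|\mathcal Y|V_t}.$$

By Lemma 1, $|J_t-\hat J_t|\le\psi(d)$, which is at most $2\phi(d)$ if $d\le1/e$. If $d>1/e$, it suffices to note that $J_t,\hat J_t\in[0,1/e]$, since $f$ is convex on $[0,1]$ with values in $[-1/e,0]$. Summing over $t$ proves Eq. (3).

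For Eq. (2) we follow SST, whose argument for this part is already short. If $0\le u\le u+h\le1$, then $0\le(s-u)_+-(s-u-h)_+\le\min\{s,h\}$, so Eq. (5) gives

$$-h\le f(u)-f(u+h)\le h\log(1/h).$$

Together with the range of $f$, this shows that $|f(u)-f(u+h)|\le\phi(h)$.

Since $\sum_x\Delta(x)=0$, the Cauchy-Schwarz inequality gives $|\sum_x\Delta(x)u_x|\le\gamma\sqrt{V(\mathbf u)}$ for every $\mathbf u$. Taking $u_x=H(T|x)$ bounds $|H(T|X)-\hat H(T|X)|$ by the first term of Eq. (2). Taking $u_x=p(t|x)$ gives $|p(t)-\hat p(t)|\le\gamma\sqrt{V_t}$, and so bounds $|H(T)-\hat H(T)|$ by the second term. As $I(X;T)=H(T)-H(T|X)$, Eq. (2) follows. □

### 5.4 Proof of Thm. 4

Let $k\to\infty$, and put $n=2\lceil\log^2k\rceil$ and $m=nk/2$. Take $X$ and $Y$ independent and uniform on $n$ and $k$ values respectively, and let $T=X$. Then $I(Y;T)=0$. The probability that some $y$ is unobserved is at most $ke^{-n/2}\to0$, so it does not matter how $\hat H(T|y)$ is defined for unobserved $y$.

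From $\log u\le u-1$ we get

$$0\le\log k-\hat H(Y)=\sum_y\hat p(y)\log(k\hat p(y))\le k\sum_y\Delta(y)^2.$$

The right side has expectation at most $k/m\to0$, so $\log k-\hat H(Y)\to0$ in probability. Likewise $\log n-\hat H(X)\to0$ in probability. The sample occupies at most $m$ cells, so $\hat H(X,Y)\le\log m$. Hence, with probability tending to one,

$$\hat I(Y;T)=\hat H(X)+\hat H(Y)-\hat H(X,Y)\ge\log\frac{nk}{m}-o(1)=\log2-o(1).$$

On the other hand, $V(\hat{\mathbf H}(T|y))\le k\log^2n$, so the first term on the right of Eq. (4) is at most $\log(n)\sqrt{2C\log(k/\delta)/n}\to0$. Since $V_t\le1$ and $\gamma=O(k^{-1/2})$, the second term is $O(k^{-(1-\alpha)/2}\log^3k)\to0$. So Eq. (4) fails with probability tending to one. □

## 6 Discussion

The information bound rests on two facts about the quantity $\rho_t$, which measures the spread of $p(t|x)$ over $x$. The estimation error contributed by $t$ is at most $\psi(\varepsilon)\rho_t$, and the contribution of $t$ to $I(X;T)$ is at least $p_{\min}\rho_t/4$. The fractional powers of $|\mathcal T|$ and $I(X;T)$ in the original statement are interpolations between the resulting linear bound and the trivial estimate $\rho_t\le1$.

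The variance bound needs an extra dependence on $|\mathcal Y|$, but the conclusion that SST drew from it survives: by Thm. 1, representations of small cardinality generalize well before the joint distribution can be estimated. As in their work, the bound in terms of $I(X;T)$ deteriorates when some inputs are very rare. In our proof $p_{\min}$ enters only through the first inequality of Eq. (8), which is thus the step to refine for such distributions.
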